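# The Pass Band of a Randomly Chosen Basis: Optimal Transport and the Functional-Link Net

Claude

*Autonomous unpublished manuscript*

***Abstract*—We identify the space spanned by the hidden layer of a large random vector functional-link (RVFL) net. Over a wide range of weight scales, n independent units act as an ideal filter. They reproduce, with exponentially small error, the plane waves whose frequencies lie inside a deterministic set of volume n, and almost no others. For product and Gaussian radial units this set solves an optimal transport problem. For ridge units it is a dilate of the body from which the weights are drawn. Exact constants for the approximation of Sobolev classes follow. In two variables, the pass band of products of hyperbolic secants is an unbounded four-pointed star, and such a net needs π²/8 times as many units as the ridge net. In high dimension the order is reversed.**

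## I. Introduction

The hidden layer of an RVFL is drawn at random and then frozen. Everything the net can learn therefore lies in one random space $V_n$, the span of its $n$ units. Our purpose is to find out which space this is.

Igelnik and Pao [1] considered ridge, product and radial units,

$$g(w\cdot(x-y)-u),\qquad \prod_{i=1}^d g(w_i(x_i-y_i)),\qquad g\Big(\sum_{i=1}^d w_i(x_i-y_i)^2\Big),$$

where $y$ is uniform in $I^d=[0,1]^d$ and $w$ is uniform in a large cube. Their Monte-Carlo argument does not distinguish the three kinds, and they left the comparison open. Describing $V_n$ allows us to make it exactly.

The idea can be seen heuristically on product units with $w=\Omega a$. At the frequency $n^{1/d}\xi$, the Fourier transform of a unit has size about $e^{-AH(a,\xi)}$, where $A$ is large,

$$H(a,\xi)=\sum_{i=1}^d|\xi_i/a_i|^p, \tag{1}$$

and $p$ depends on $g$. Arrange the Fourier coefficients of the units as the rows of a matrix. Its row space should be close to the coordinate subspace with the largest minor, and a minor should be governed by its largest term. Each unit thus takes charge of one frequency, and the assignment minimizes the total cost (1). The frequencies in use form the pass band. Averaging the power spectra of the units would suggest an $\ell^p$ ball instead, which is in general the wrong answer.

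Earlier work gives orders of approximation. The theorem of [1] was corrected in [2], uniform bounds were obtained in [3], and bounds through the averaged kernel in [4]. On Sobolev classes of order $s$, independent units are known to give the error $C(n/\log n)^{-s/d}$. See Liu, Mao and Xu [5] for powers of ReLU (with $s$ limited by the power), and Fu and Wang [6], the closest work to ours, for sigmoids. The order $n^{-s/d}$ is reached with deterministic parameters in [6]–[8]. For the distributions of [1] we remove the logarithm, determine the constant, and identify the space itself. Our output weights are larger than the polynomially bounded ones of [6].

Band-limited limits of flat kernels with equal widths on a lattice are classical [9]. For Gaussians with random widths, [10] proves solvability of interpolation. The link between exponentially graded matrices and optimal assignment comes from max-plus perturbation theory [11], [12]. We also use Landau's dimension count [13], the comparison of a polynomial's Mahler measure with its coefficients [14], and Gangbo's variation of the dual transport problem [15]. Our transport problem is a partial one in the sense of [16].

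There are three theorems. Theorem 1 gives the pass band of product and radial units, Theorem 2 gives that of ridge units, and Theorem 3 describes the shape of the former. They are stated in Section II and their proofs are sketched in Section III. Section IV compares the nets, and Section V contains conclusions. Complete proofs are in the Appendix.

## II. Main Results

Let $d\ge2$, $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\hat f(\xi)=\int f\,\overline{e_\xi}$. Positive constants $c,C$ do not depend on $n$. Output weights may be complex; for real targets one takes real parts. We assume that $g$ is real and even and that, for some $p\in[1,2]$ and $\gamma>0$:

- **(G1)** $|g(t)|\le Ce^{-c|t|^p}$ on $\mathbb R$.
- **(G2)** $\hat g$ is holomorphic in $|\mathrm{Im}\,\sigma|<c(1+|\mathrm{Re}\,\sigma|)$, and there $|\hat g(\sigma)|\le Ce^{-c|\sigma|^p}$.
- **(G3)** $1/\hat g$ is entire, and $\log|1/\hat g(\sigma)|\le(\gamma+o(1))|\sigma|^p$ as $\sigma\to\infty$, with equality on the real axis.

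Examples are $e^{-t^2}$ with $p=2$, and $\operatorname{sech}t$ and $\operatorname{sech}^2t$ with $p=1$. Their transforms are $\sqrt\pi e^{-\pi^2\sigma^2}$, $\pi/\cosh\pi^2\sigma$ and $2\pi^2\sigma/\sinh\pi^2\sigma$.

The scale of the weights is any sequence

$$\Omega=n^{\beta/d+o(1)},\qquad 1/2<\beta<1,$$

and we put $A_n=(n^{1/d}/\Omega)^p$. The units $\varphi_1,\dots,\varphi_n$ are independent. In each of them, $y$ is uniform in $I^d$ and independent of the other parameters.

*Definition:* An open set $B\subset\mathbb R^d$ of volume one is a *pass band* of the net if, for all compact $K\subset(0,1)^d$ and $S\subset B$, there are $\kappa,C>0$ with the following property. For large $n$, with probability at least $1-\exp(-A_n^{1/2})$, every $\xi\in S$ admits output weights such that

$$\Big\|e_{n^{1/d}\xi}-\sum_{k=1}^n c_k\varphi_k\Big\|_{L^2(K)}\le e^{-\kappa A_n},\qquad |c_k|\le e^{CA_n}. \tag{2}$$

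Consider first the product units

$$\prod_{i=1}^d g(\Omega a_i(x_i-y_i)), \tag{3}$$

where the law $\mu$ of $a$ has a bounded positive density on $\mathcal A=(0,1]^d$. The product net of [1] has uniform $\mu$. The radial net with activation $e^{-t}$ and $w$ uniform in $[0,\Omega^2]^d$ is the case $g=e^{-t^2}$, $d\mu=\prod 2a_i\,da_i$.

**Theorem 1:** Minimize $\int H\,d\pi$ over the measures $\pi$ on $\mathcal A\times\mathbb R^d$ whose first marginal is $\mu$ and whose second marginal is at most Lebesgue measure. The minimum is attained. There is an open set $B$ such that every minimizer has Lebesgue measure on $B$ as its second marginal, and $B$ is a pass band of the net (3).

**Theorem 2:** Let $W=-W$ be a convex body of volume one, let $w$ be uniform in $\Omega W$, and let $|u|$ have a deterministic bound $o(\Omega)$. Then the interior of $W$ is a pass band of the ridge net. The same holds when $g$ is replaced by its odd primitive, for example tanh or erf.

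The ridge net of [1], with its parameter $\alpha$ tending to infinity, corresponds to a cube $W$. Denote by $\rho$ the radius of the largest ball about the origin contained in a pass band.

**Theorem 3:**

(a) For the product and radial nets of [1] described above, $\rho\ge\sqrt d/(8e)$.

(b) Let $d=2$, $p=1$, and let $\mu$ be uniform. Then $B$ is the unbounded region enclosed by the four curves $(\pm F(\tau),\pm F(-\tau))$, $\tau\in\mathbb R$, where

$$F(\tau)=\frac1\pi\int_{-\infty}^{\tau}e^tK_0(|t|)\,dt$$

and $K_0$ is the modified Bessel function. In this case $\rho=\sqrt2/\pi$.

Let $P_n$ be the orthogonal projection of $L^2(K)$ onto $V_n$. For $s>0$ put

$$E_n=\sup\Big\{\|f-P_nf\|_{L^2(K)}:\ \int(1+|\xi|^2)^s|\hat f|^2\,d\xi\le1\Big\}.$$

**Corollary:** For the nets of Theorems 1 and 2, almost surely

$$\limsup_{n\to\infty}\int_{\mathbb R^d\setminus B}\|P_ne_{n^{1/d}\xi}\|^2\,d\xi\le1-|K| \tag{4}$$

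and

$$(1-\eta_K)\rho^{-s}\le\liminf n^{s/d}E_n\le\limsup n^{s/d}E_n\le\rho^{-s}, \tag{5}$$

where $\eta_K\to0$ as $|K|\to1$.

## III. Sketch of the Proofs

We multiply each unit by an exponential factor given by the dual transport problem, and study the Gram matrix $G$ of the units in a small box. Counting dimensions bounds $\log\det(I+G)$ from above. Jensen's formula bounds it from below by the contribution of one assignment. By transport duality the two bounds agree to leading order.

A small reserve of additional units therefore adds almost nothing to the determinant. This means that a new unit has a positive chance of being nearly a combination of the others. Concentration and analytic continuation extend the conclusion to all translates of one unit, and plane waves are then synthesized from those translates. For ridge units, shears take the place of translations and the dimension count alone suffices.

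*Proof of the Corollary:* By the Borel–Cantelli lemma, (2) holds almost surely for all large $n$. Plancherel's theorem, applied to an orthonormal basis of $V_n$, gives

$$\int_{\mathbb R^d}\|P_ne_{n^{1/d}\xi}\|^2d\xi=\frac{\dim V_n}{n}\le1.$$

On a compact $S\subset B$ the integrand tends uniformly to $|K|$. Letting $S$ increase to $B$ proves (4).

Let $\rho_0<\rho$, and split $\hat f$ at the radius $\rho_0n^{1/d}$. By (2), the low part is within $C\sqrt n\,e^{-\kappa A_n}$ of $V_n$. The high part has norm at most $\rho_0^{-s}n^{-s/d}$. This proves the upper bound in (5).

Now let $\rho_1>\rho$. The part of the ball of radius $\rho_1$ outside $B$ has volume $m>0$, since $B$ is either convex or, by (11) below, has a complement preserved by increasing the $|\xi_i|$. By (4), this part contains a $\xi$ with

$$\operatorname{dist}(e_{n^{1/d}\xi},V_n)^2\ge|K|-(1-|K|)/m-o(1).$$

Take a smooth $\chi$ with $1_K\le\chi\le1_{I^d}$. The Sobolev norm of $\chi e_{n^{1/d}\xi}$ is at most $(\rho_1^s+o(1))n^{s/d}$. The lower bound follows by letting $|K|\to1$ and then $\rho_1\to\rho$. ∎

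## IV. Use in the Comparison of Nets

Let $\rho_*$ be the radius of the ball of volume one. For a cube $K$, the best of all $n$-dimensional spaces has error $(1+o(1))\rho_*^{-s}(n/|K|)^{-s/d}$, by the eigenvalue asymptotics of [17]. Hence, as $K$ fills $I^d$, a random net needs $(\rho_*/\rho)^d$ units for each function of an optimal basis. This ratio does not depend on $s$ or $\beta$.

**TABLE I. Random nets in two variables**

| Units | Pass band | $\rho$ | Units per optimal basis function |
|---|---|---|---|
| Ridge, weights in a disc | disc | $1/\sqrt\pi$ | $1$ |
| Ridge, weights in a square | square | $1/2$ | $4/\pi$ |
| Product ($p=1$), weights in a square | star | $\sqrt2/\pi$ | $\pi/2$ |

The star does not lie inside the square. Along the coordinate axes, product units resolve arbitrarily large multiples of the limiting frequency of ridge units.

With weights in a cube, the ridge net has $\rho=1/2$ in every dimension. Since $\rho_*\sim\sqrt{d/(2\pi e)}$, Theorem 3(a) shows that the product and radial nets are optimal up to a factor in the error that is independent of $d$. They are strictly better than this ridge net for all $d\ge119$, a threshold we have not tried to lower. With weights in a ball, the ridge net is asymptotically optimal in every dimension.

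## V. Conclusions and Recommendations

Asymptotically, stochastic choice wastes no units: $n$ of them resolve a frequency set of volume $n$. The type of unit and the law of the weights decide the shape of that set. For isotropic smoothness one should use ridge units with weights from a ball, and keep the rule of [1] that anchors each hyperplane at a uniform point of the domain.

These are statements about exact arithmetic and fixed $d$. The bound on the output weights can be made $\exp(n^\epsilon)$ for any $\epsilon>0$ by taking $\beta$ near one, but we have not proved a polynomial bound. The range $\beta\le1/2$ and the effect of noisy data are not treated.

## Appendix

### Preliminaries

Fix $\varepsilon>0$ and put

$$R=\Big(\frac{n}{1+2\varepsilon}\Big)^{1/d},\qquad T=R/\Omega,\qquad A=\gamma T^p,\qquad L=A\log^2n.$$

Then $A\asymp A_n$ grows like a power of $n$, and

$$A\log T=o(L),\qquad L=o(R),\qquad A=o(\Omega^p).$$

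Since $B$ is open and $\varepsilon$ is arbitrary, it suffices to prove (2) for $e_{R\xi}$. Except with probability $e^{-cn}$, the $n$ units contain a Poisson sample of mean size $(1+\varepsilon)R^d$, and we use only that sample. We shall estimate the norm

$$\|f\|_*=\inf_{(c_k)}\Big(\big\|f-\textstyle\sum c_k\varphi_k\big\|_{L^2(K)}+e^{-C_1A}\max|c_k|\Big),$$

where $C_1$ is a sufficiently large constant.

We use two facts about a Poisson process $X$ with intensity $\lambda$ of finite mass $M$. The first is Mecke's formula [18, Theorem 4.1]:

$$\mathbb E\sum_{x\in X}f(x,X\setminus x)=\int \mathbb Ef(x,X)\,d\lambda(x)\qquad(f\ge0).$$

The second [19, Proposition 3.1] is that, if adding a point changes $Q(X)$ by at most one, then

$$\mathbb P(Q<\mathbb EQ-t)\le\exp\big(-\tfrac t2\log(1+t/M)\big). \tag{6}$$

In Lemmas 1 and 2, $a$ ranges over a fixed compact subset of $(0,\infty)$.

**Lemma 1:** For a bounded interval $I$ and a constant $C_0$, there is a space of functions on $I$, of dimension at most $(|I|+o(1))L$, that approximates all the functions $e^{-2\pi i\sigma z}\hat g(T\sigma/a)$ and $e^{-2\pi i\sigma z}$, $z\in[0,L]$, uniformly within $e^{-C_0A}$.

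*Proof:* Cut $I$ at the points $\pm2^j/T$, $j\ge0$, into $O(\log T)$ intervals $I'$. By (G2), $h(\sigma)=\hat g(T\sigma/a)$ is bounded and holomorphic within distance $c|I'|$ of $I'$. The same is true of $h=1$.

Fix a small $\delta>0$, and let $\ell=(1+\delta)|I'|$ and $m=\lceil(C_0+1)A\rceil$. Convolving an indicator with $m$ narrow bumps gives a function $\chi$, equal to one on $I'$ and supported in the concentric interval of length $\ell$, with $|\chi^{(j)}|\le(C_\delta m/\ell)^j$ for $j\le m$. Cauchy's estimates give $|(\chi h)^{(m)}|\le(C_\delta m/\ell)^m$, with a larger $C_\delta$.

Expand $\chi he^{-2\pi i\sigma z}$ in the functions $e^{-2\pi ik\sigma/\ell}$. The $k$th coefficient is at most $(C_\delta m/|k-\ell z|)^m$. Keeping the $k$ within $eC_\delta m$ of $[0,\ell L]$ leaves an error $O_\delta(e^{-m})$. The total dimension is $(1+\delta)|I|L+O_\delta(A\log T)$, and $\delta$ is arbitrary. ∎

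Let $\omega_\xi(t)=e^{2\pi i\xi t-\pi t^2/L}$, so that

$$e^{2\pi i\xi t}=L^{-1/2}\int e^{2\pi i\xi z}\omega_\xi(t-z)\,dz. \tag{7}$$

**Lemma 2:** Uniformly for bounded $\xi$, each of $\omega_\xi$ and $\omega_\xi'$ has the form $\int k(z)g(a(t-z)/T)\,dz$ with

$$|k(z)|\le\min\{e^{A|\xi/a|^p+o(A)},\ e^{CL-|z|}\}.$$

*Proof:* Take $\hat k(\sigma)=(a/T)\sqrt L\,e^{-\pi L(\sigma-\xi)^2}/\hat g(T\sigma/a)$, multiplied by $2\pi i\sigma$ in the second case. This function is entire, and (G3) gives

$$|1/\hat g(T\sigma/a)|\le\exp\big((1+o(1))A|\sigma/a|^p+o(A)\big).$$

Since $p\le2$ and $A=o(L)$, Fourier inversion along the real axis gives the first bound. Inversion along $\mathrm{Im}\,\sigma=\pm1/(2\pi)$ gives the second. ∎

For a finite family $X$ of vectors $\Psi_j$ in a Hilbert space, with Gram matrix $G_X$, put

$$N_X(f)^2=\min_{(c_j)}\Big(\big\|f-\textstyle\sum c_j\Psi_j\big\|^2+\sum|c_j|^2\Big).$$

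This is a Hilbert norm. It is at most $\|f\|$ and decreases as $X$ grows. If $\Gamma$ is the Gram matrix of a second family $X'$ in the norm $N_X$, Schur complementation gives

$$\det(I+G_{X\cup X'})=\det(I+G_X)\det(I+\Gamma),\qquad \big[(I+G_{X\cup X'})^{-1}\big]_{X'X'}=(I+\Gamma)^{-1}. \tag{8}$$

In particular, the $j$th diagonal entry of $(I+G_X)^{-1}$ is $(1+N_{X\setminus j}(\Psi_j)^2)^{-1}$.

**Lemma 3:** Let $\nu$ be a fixed finite measure on a space of marks. Suppose that this space contains a closed cube $J\subset\mathbb R^{d'}$ on which $\nu$ has a bounded density. For each $n$, let $\Psi_{z,a}=U_z\Psi_{0,a}$, where $U_z$, $z\in\mathbb R^d$, is a unitary group. Take a Poisson process with intensity $dz\,d\nu$, and let $X_\Lambda$ be the family of its vectors with $z\in\Lambda$. Assume that:

(i) $\Psi_{z,a}$ extends holomorphically from $\mathbb R^d\times J$ to $|\mathrm{Im}\,z|<cA$, $\operatorname{dist}(a,J)<c$, with norm at most $e^{CA}$;

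(ii) for $\Lambda=[0,L]^d$, the diagonal entries of $(I+G_{X_\Lambda})^{-1}$ with marks in $J$ have expected sum at least $cL^d$.

Then there is a deterministic $a_*=a_*(n)\in J$ with the following property. For every $\delta>0$, all large $n$ and every $z_0$, with probability at least $1-\exp(-A^{3/4})$,

$$N_{X_{z_0+[-2L,2L]^d}}(\Psi_{z,a_*})\le e^{\delta A}\quad\text{for all }z\in z_0+[-1,1]^d.$$

*Proof:* Put $\vartheta(a)=\mathbb E(1+N_{X_{[-L,L]^d}}(\Psi_{0,a})^2)^{-1}$. Mecke's formula, monotonicity and stationarity turn (ii) into $\int_J\vartheta\,d\nu\ge c$. Repeated bisection gives nested closed cubes $J_k$ with $\int_{J_k}\vartheta\,d\nu\ge c2^{-kd'}$. Let $a_*$ be their common point.

Fix $k$. Write $X=X_{z_0+[-2L,2L]^d}$ and $Z_k=z_0+2^{-k}[-A,A]^d$, and put

$$Y=\int_{Z_k\times J_k}\frac{dz\,d\nu(a)}{1+N_X(\Psi_{z,a})^2}.$$

Let $Q$ be the sum of the diagonal entries of $(I+G_X)^{-1}$ that belong to points in $Z_k\times J_k$. The same three facts give

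$$\mathbb EQ=\mathbb EY\ge y:=c2^{-kd'}|Z_k|.$$

Adding a point changes $(I+G_X)^{-1}\oplus0$ by a positive semidefinite matrix of rank one and norm at most one. It therefore changes $Q$ by at most one, and (6) gives $\mathbb P(Q<y/2)\le\exp(-c_kA^{2d}/L^d)$.

The event $\mathcal F=\{Y\le y/4\}$ is preserved when points are deleted. Mecke's formula therefore gives

$$\mathbb E(Q1_{\mathcal F})\le\mathbb E(Y1_{\mathcal F})\le y\,\mathbb P(\mathcal F)/4.$$

By Markov's inequality, $\mathbb P(\mathcal F)\le2\,\mathbb P(Q<y/2)$. Outside $\mathcal F$, we have $N_X(\Psi_{z,a})\le C_2$ on a subset of $Z_k\times J_k$ of relative Lebesgue measure at least $c_2$. The constants $C_2,c_2$ do not depend on $k$.

We now use the two-constants theorem in the following form. If $h\le1$ is plurisubharmonic in the polydisc of radius two in $\mathbb C^m$, and $h\le0$ on a subset of $[-1,1]^m$ of measure at least $c$, then $h\le1-\theta$ on the unit polydisc, where $\theta=\theta(c,m)>0$. For $m=1$ this is the usual harmonic measure estimate. The general case follows by Fubini's theorem and induction on $m$.

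Apply this to $h=\log^+(N_X(\Psi_{z,a})/C_2)$ in the variables $((z-z_0)/A,\ a-a_*)$. By (i), $h$ is plurisubharmonic and at most $CA$ on a fixed polydisc about the origin. The set $Z_k\times J_k$ occupies a fixed proportion of the real cube of radius $C2^{-k}$. For $k\ge k_0$, therefore, passing from the polydisc of radius $C2^{1-k}$ to that of radius $C2^{-k}$ multiplies $\sup h$ by at most $1-\theta$. A number of steps depending only on $\delta$ gives $h\le\delta A/2$. For large $n$ the last polydisc contains the required points. Finally, $A^{2d}/L^d=A^d/\log^{2d}n$, which gives the stated probability. ∎

### Proof of Theorem 1

*Step 1: The transport problem.* For continuous $r$ on $\mathcal A$ put

$$\psi(\xi)=\sup_a\,[r(a)-H(a,\xi)],\qquad \mathcal D(r)=\int r\,d\mu-\int\psi^+d\xi.$$

We maximize $\mathcal D$ over those $r$ for which $\psi^+$ is integrable. In the variables $q_i=|\xi_i|^p$ and $t_i=a_i^{-p}\ge1$ we have $H=q\cdot t$.

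Let $\pi_0$ be the law of $(a,(\pm\lambda a_i)_i)$ with independent signs. For a large constant $\lambda$, its second marginal has a density $f_0\le1/2$, and

$$\mathcal D(r)=d\lambda^p-\int(H+\psi^+-r)\,d\pi_0-\int(1-f_0)\psi^+d\xi. \tag{9}$$

Both integrands are nonnegative.

Replacing $r$ by $\inf_\xi(H+\psi^+)$ does not decrease $\mathcal D$. A maximizing sequence can thus be taken nonnegative, nondecreasing and concave in $t\in(0,\infty)^d$. By (9), $\int\psi^+$ is bounded along the sequence. Since $\psi\ge r(a)-H(a,\cdot)$, each value $r(a)$ is bounded too. A subsequence therefore converges locally uniformly. The function $\psi$ of the limit is at most the lower limit of the functions $\psi$, so Fatou's lemma in (9) shows that the limit $r$ is a maximizer.

As a function of $q$, $\psi$ is convex and monotone. It is finite for $q>0$ because $\psi^+$ is integrable, and there it is strictly decreasing in each variable. Hence $\{\psi=0\}$ is a null set. The inequality

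$$r(a)-q\cdot t\le\psi(q/2)-q\cdot t/2 \tag{10}$$

shows that the supremum is attained and that $\{\psi>-1\}$ has finite volume. Wherever $\psi$ is differentiable, the maximizer $a(\xi)$ is unique, being given by $t=-\nabla_q\psi$. Put

$$B=\{\xi:\psi(\xi)>0\}. \tag{11}$$

This set is open, since $\psi$ is lower semicontinuous.

For bounded continuous $v$, differentiate $\mathcal D(r+\delta v)$ at $\delta=0$. Dominated convergence gives $\int v\,d\mu=\int_Bv(a(\xi))\,d\xi$. Thus $a(\cdot)$ carries Lebesgue measure on $B$ to $\mu$, and $|B|=1$. Every admissible $\pi$ satisfies

$$\int H\,d\pi\ge\int r\,d\mu-\int\psi^+d\pi\ge\mathcal D(r). \tag{12}$$

Equality holds for the plan defined by $a(\cdot)$. It also forces the second marginal to be Lebesgue measure on $B$.

*Step 2: Normalization of the units.* After dilation by $R$ the units are

$$\varphi_{z,a}(x)=\prod_i g(a_i(x_i-z_i)/T),$$

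with intensity $(1+\varepsilon)\,dz\,d\mu$ on $[0,R]^d\times\mathcal A$. We identify them with their restrictions $x\mapsto\varphi_{z,a}(Rx)$ to $K$. We have

$$\hat\varphi_{z,a}(\xi)=e^{-2\pi i\xi\cdot z}\prod_i\frac T{a_i}\,\hat g\Big(\frac{T\xi_i}{a_i}\Big),\qquad |\hat\varphi_{z,a}(\xi)|=e^{-AH(a,\xi)+o(A)}, \tag{13}$$

the second relation holding locally uniformly in $(a,\xi)$.

By compactness it suffices to treat a small neighborhood $S$ of a point of $B$. We can then choose $\kappa>0$ and a closed cube $J\subset\mathcal A$ such that, with $r_J=\min_Jr$,

$$r_J-H(a,\xi)\ge4\kappa\quad\text{on }J\times S. \tag{14}$$

Put $\eta=\kappa\varepsilon\mu(J)/10$ and $\mathcal E=\int_B\psi$. Choose $\mathcal A_0=[a_0,1]^d\supset J$ so large that the bounded set $B_0=\{\xi\in B:a(\xi)\in\mathcal A_0\}$ satisfies $\int_{B_0}\psi\ge\mathcal E-\eta$.

By thinning we obtain two independent families in $L^2(\mathbb R^d)$:

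- the main family $X$, with intensity $dz\,d\mu$, marks in $\mathcal A_0$, and vectors $e^{Ar(a)}\varphi_{z,a}$;
- the reserve $X'$, with intensity $\varepsilon\,dz\,d\mu$, marks in $J$, and vectors $e^{Ar_J}\varphi_{z,a}$.

In Steps 3 and 4 both are restricted to $z\in[0,L]^d$.

*Step 3: For large $n$, $\ \mathbb E\log\det(I+G_{X\cup X'})\le2AL^d(\mathcal E+2\eta)$.*

The function $\psi_0=\max_{\mathcal A_0}(r-H)$ is continuous and at most $\psi$. By (G2), the transforms of all the vectors have norm at most $e^{-A}$ outside a fixed large cube. Divide that cube into cubes $Q$ so small that

$$\sum_Q|Q|\max_Q\psi_0^+\le\mathcal E+\eta.$$

On $Q$, each transform has norm at most $\exp(A\max_Q\psi_0^++o(A))$. Tensor products of the spaces of Lemma 1 show that it lies within $e^{-A}$ of a space $E_Q\subset L^2(Q)$ of dimension at most $(|Q|+o(1))L^d$.

We have $\det(I+G)=\det(I+\sum\Psi_j\Psi_j^*)$. By Fischer's inequality, this is at most the product of the determinants of the diagonal blocks belonging to the spaces $E_Q$ and to their common orthogonal complement. If there are $m$ vectors, it follows that

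$$\log\det(I+G)\le\sum_Q\dim E_Q\,\log\big(1+me^{2A\max_Q\psi_0^++o(A)}\big)+Cme^{-2A}.$$

Since $\mathbb Em=O(L^d)$ and $\log L=o(A)$, the claim follows.

*Step 4: For large $n$, $\ \mathbb E\log\det(I+G_X)\ge2AL^d(\mathcal E-3\eta)$.*

Divide $\mathcal A_0$ into small cubes $P$, and a cube containing $B_0$ into small cubes $Q$. Put

$$\pi_{PQ}=|\{\xi\in B_0\cap Q:a(\xi)\in P\}|.$$

Then $\sum_Q\pi_{PQ}=\mu(P)$ and $\sum_P\pi_{PQ}\le|Q|$. With probability tending to one, we can therefore form a one-to-one matching which, for all $P$ and $Q$, joins $\lfloor(1-\delta)\pi_{PQ}L^d\rfloor$ points with marks in $P$ to points of $Q\cap L^{-1}\mathbb Z^d$. We choose it without looking at the positions $z_j$. For small cubes and small $\delta$, the $m=O(L^d)$ matched pairs $(a_j,\xi_j)$ satisfy

$$\sum_j[r(a_j)-H(a_j,\xi_j)]\ge L^d(\mathcal E-2\eta). \tag{15}$$

For $\theta\in[0,1/L)^d$, let $M(\theta)$ be the square matrix $(\hat\Psi_j(\xi_l+\theta))_{j,l}$. The cells $\xi_l+[0,1/L)^d$ are disjoint, so the Gram matrix $G$ of the matched vectors is at least $\int MM^*d\theta$. By concavity of $\log\det$,

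$$\log\det G\ge2L^d\int\log|\det M(\theta)|\,d\theta-md\log L. \tag{16}$$

Given the marks, the $z_j$ are independent and uniform on the torus $\mathbb R^d/L\mathbb Z^d$. Remove from the rows the unimodular factors $e^{-2\pi i\theta\cdot z_j}$, so that the determinant becomes periodic. Put $k_j=L\xi_j\in\mathbb Z^d$ and replace $z_j$ by $z_j+\tau Lk_j$, $0\le\tau\le1$, which preserves their law. The term of a permutation $\varsigma$ is multiplied by

$$\exp\Big(-2\pi i\tau\sum_jk_j\cdot k_{\varsigma(j)}\Big).$$

The $k_j$ are distinct, so the integer $\sum k_j\cdot k_{\varsigma(j)}$ is largest only for the identity. The determinant is thus a Laurent polynomial in $e^{-2\pi i\tau}$ whose leading coefficient is the diagonal term. Jensen's formula gives

$$\mathbb E_z\log|\det M(\theta)|\ge\sum_j\log|\hat\Psi_j(\xi_j+\theta)|.$$

Combine this with (13), (15), (16) and the inequality $\log\det(I+G_X)\ge\max(0,\log\det G)$.

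*Step 5: Conclusion.* By (8) and Steps 3 and 4,

$$\mathbb E\log\det(I+\Gamma)\le10\eta AL^d.$$

The expected number of eigenvalues of $\Gamma$ above $e^{2\kappa A}$ is therefore at most $5\eta L^d/\kappa$, which is half the expected size of $X'$. Hence

$$\mathbb E\operatorname{tr}(I+e^{-2\kappa A}\Gamma)^{-1}\ge\varepsilon\mu(J)L^d/4.$$

Multiply the reserve vectors by $e^{-\kappa A}$, and take the disjoint union of $\mathcal A_0$ and $J$ as the space of marks. By (8), condition (ii) of Lemma 3 holds. Condition (i) follows from (13) and (G2), because $p\ge1$.

Take cubes $K\Subset K'\Subset K''\Subset(0,1)^d$. Apply Lemma 3, with $\delta=\kappa/2$, at $O(n)$ points $z_0$. With the required probability,

$$\|\varphi_{z,a_*}\|_*\le e^{-A(r_J-2\kappa)}\quad\text{for all }z\in RK''.$$

Apply Lemma 2 in each coordinate. By (14), every packet $\prod_i\omega_{\xi_i}(Rx_i-z_i)$ with $\xi\in S$ and $z\in RK'$ has norm $\|\cdot\|_*$ at most $e^{-2\kappa A+o(A)}$. Here the translates centered outside $RK''$ contribute only $O(e^{-cR})$, since $L=o(R)$.

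Finally apply (7) in each coordinate. The packets centered outside $RK'$ contribute $O(e^{-cR})$ on $K$. Thus $\|e_{R\xi}\|_*<e^{-\kappa A}$ for all $\xi\in S$, which is (2). ∎

### Proof of Theorem 2

*Step 1: Local coordinates.* Write $x=(x_1,x')$ and $w=\pm\Omega a(1,-h')$ with $a>0$. Put $h_1=y_1-h'\cdot y'\pm u/(\Omega a)$, $z=Rh$ and $t=Rx_1$. The unit becomes

$$\varphi_{z,a}(t,x')=g\big(a(t-z_1-z'\cdot x')/T\big).$$

The pair $(a,h')$ has density $2a^{d-1}$ on $0<a<\varrho(h')$, where $\varrho(h')=\max\{a:a(1,-h')\in W\}$ is continuous.

Fix $\bar h'$ and $0<b_0<\varrho(\bar h')$. It suffices to treat the frequencies $\xi=\sigma(1,-h')$ with $|\sigma|\le b_0$ and $h'$ near $\bar h'$. Indeed, allowing permutations of the coordinates, finitely many such sets cover any compact subset of the interior of $W$. Choose $b_0<b<b_1$ and $J=[a_0,a_1]\subset(0,\varrho(\bar h'))$ with $a_1^d-a_0^d>b_1^d$.

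Fix also $\bar h_1$, and consider the slab $|x_1-\bar h_1-\bar h'\cdot x'|\le\frac12\operatorname{dist}(K,\partial I^d)$. By (G1), the units with $a\in J$ and $h$ near $\bar h$ are $O(e^{-c\Omega^p})$ on the part of $K$ outside the slab. We shall find $a_*\in J$ such that, for every $\delta>0$ and with the required probability,

$$\|\varphi_{Rh,a_*}\|_*\le e^{-A(b/a_*)^p+\delta A}\quad\text{for all }h\text{ near }\bar h. \tag{17}$$

If the slab misses $K$, this follows from $A=o(\Omega^p)$.

Otherwise, project the part of $K$ in the slab to the variables $x'$. The projection is a compact subset of the open set $\{x':(\bar h_1+\bar h'\cdot x',x')\in(0,1)^d\}$. Cover it by a finite union $D$ of closed cubes in that open set. For $a\in J$, $h$ near $\bar h$ and large $n$, the conditional density of $h_1$ is at least $|D|$. In this range the units therefore contain a Poisson process with intensity $dz\,d\nu$, where $d\nu=2|D|a^{d-1}da$ on $J$.

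*Step 2: Proof of (17).* Put $\Psi_{z,a}=e^{A(b/a)^p}\varphi_{z,a}$ in $L^2(\mathbb R\times D)$. The shears $t\mapsto t-z_1-z'\cdot x'$ act unitarily on this space. The Fourier transform of $\Psi_{z,a}$ in $t$ is

$$e^{A(b/a)^p}\,\frac Ta\,\hat g\Big(\frac{T\sigma}a\Big)\,e^{-2\pi iz\cdot\sigma(1,x')}.$$

Condition (i) of Lemma 3 follows from (G2). By (G3), the part with $|\sigma|>b_1$ has norm at most $e^{-cA}$.

The points $\sigma(1,x')$ with $|\sigma|\le b_1$ and $x'\in D$ fill a compact set of volume $2|D|b_1^d/d<\nu(J)$. Cover it by grid cubes of total volume less than $\nu(J)$, and use tensor products of the spaces of Lemma 1 on each cube. All the vectors with $z\in[0,L]^d$ then lie within $e^{-cA}$ of a space $E$ of dimension at most $(\nu(J)-c)L^d$. For $m$ such vectors,

$$\operatorname{tr}(I+G)^{-1}=m-\operatorname{tr}G(I+G)^{-1}\ge m-\dim E-me^{-2cA}.$$

Since $\mathbb Em=\nu(J)L^d$, condition (ii) holds.

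Lemma 3, applied at $O(n)$ points, approximates $\varphi_{Rh,a_*}$ in $L^2(\mathbb R\times D)$ within $e^{-A(b/a_*)^p+\delta A/2}$. The coefficients are at most $e^{CA}$, and the units used have parameters within $o(1)$ of $h$. On the part of $K$ outside the slab the error is $O(e^{CA-c\Omega^p})$. This proves (17).

*Step 3: Plane waves.* Take $\delta$ small, and apply Lemma 2 in the variable $z_1$. As in the proof of Theorem 1, distant translates contribute $O(e^{-cR})$. Since $b_0<b$, we obtain

$$\|\omega_\sigma(R(x_1-h_1-h'\cdot x'))\|_*\le e^{-cA}$$

for $|\sigma|\le b_0$ and $h$ in a smaller neighborhood of $\bar h$. Finitely many choices of $\bar h_1$ cover any bounded range of $h_1$. Outside a large enough range, the packets contribute $O(e^{-cR})$ on $K$. Formula (7) now gives (2).

*Step 4: Sigmoids.* Let $\Phi_{z,a}$ be the primitive of $\varphi_{z,a}$ in $t$ that vanishes at $t=z_1+z'\cdot x'$. It is $\pm T/a$ times the sigmoidal unit. With the coefficients of Step 2, put $\Delta=\Phi_{z,a_*}-\sum c_j\Phi_{z_j,a_j}$.

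On the two sides of the slab, $\Delta$ equals $\lambda$ and $-\lambda$ for one constant $\lambda$, up to $O(e^{CA-c\Omega^p})$. Step 2 bounds $\partial_t\Delta$ in $L^2(\mathbb R\times D)$. Integrating across the slab bounds first $\lambda$ and then $\|\Delta\|_{L^2(K)}$, with the loss of a power of $n$. Hence (17) holds for $\Phi$ and the sigmoidal net.

The kernel $k$ of $\omega_\sigma'$ in Lemma 2 has integral zero, so it synthesizes $\omega_\sigma$ from the translates of $\Phi$. When the slab misses $K$, the packets are themselves $O(e^{-cR})$ on $K$. Step 3 therefore applies unchanged. ∎

### Proof of Theorem 3

*(a)* Let $\xi^0\notin B$, so that $r(a)\le H(a,\xi^0)$ for all $a$. If $\xi\in B$ and $a=a(\xi)\in[1/2,1]^d$, then

$$|\xi|_p^p\le H(a,\xi)<r(a)\le2^p|\xi^0|_p^p.$$

Hölder's inequality gives $|\xi|_1\le2\sqrt d\,|\xi^0|$. These $\xi$ fill a set of volume $\mu([1/2,1]^d)\ge2^{-d}$. An $\ell^1$ ball of radius $\ell$ has volume $(2\ell)^d/d!\le(2e\ell/d)^d$. Hence $|\xi^0|\ge\sqrt d/(8e)$.

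*(b)* We construct the potential $r$ explicitly. For $\tau\in\mathbb R$ and $v\ge0$ put

$$k(\tau,v)=\frac2\pi\int_0^\infty\frac{\cos(\omega\tau)\,e^{-v\sqrt{1+\omega^2}}}{(1+\omega^2)^{3/2}}\,d\omega,\qquad h=-k_v.$$

Then $k_{\tau\tau}+k_{vv}=k$, $h(\tau,0)=e^{-|\tau|}$ and $|h|\le e^{-v}$. By [20, 3.961.2],

$$-h_v=\frac2\pi K_0\big(\sqrt{\tau^2+v^2}\big)>0.$$

Consequently $a=(e^\tau h,\,e^{-\tau}h)$ maps the closed half-plane bijectively onto $(0,1]^2$, and diffeomorphically in the interior. Define

$$\xi_1=\tfrac12e^\tau(k-k_\tau),\qquad \xi_2=\tfrac12e^{-\tau}(k+k_\tau).$$

Differentiation gives

$$2e^{-\tau}d\xi_1=-h_v\,d\tau+(h_\tau-h)\,dv,\qquad 2e^{\tau}d\xi_2=h_v\,d\tau-(h_\tau+h)\,dv. \tag{18}$$

Thus $\xi_1$ increases in $\tau$ from the limit zero, and $\xi_2(\tau,v)=\xi_1(-\tau,v)$. Both are positive, and $\xi(\tau,0)=(F(\tau),F(-\tau))$. With $t_i=1/a_i$, (18) also gives

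$$t\cdot d\xi=-dv,\qquad d\xi_1\wedge d\xi_2=\tfrac12hh_v\,d\tau\wedge dv=\tfrac14\,da_1\wedge da_2. \tag{19}$$

Put $r=v+\xi\cdot t$. By (19), $\nabla_tr=\xi$, and the Hessian of $r$ in $t$ has positive determinant throughout $(1,\infty)^2$. Along $\tau=0$, the point $t=(1,1)/h$ increases with $v$ while $\xi=(1,1)k/2$ decreases. The Hessian is therefore negative definite everywhere. Hence $r$ is concave, the supremum defining $\psi(\xi(\tau,v))$ is attained at $a(\tau,v)$, and its value is $v$. By continuity this includes $v=0$.

The function $F$ maps $\mathbb R$ increasingly onto $(0,\infty)$, and $\psi$ is strictly decreasing. So in the first quadrant $\{\psi>0\}$ is the region under the curve $\xi(\tau,0)$. By parity and Plancherel's theorem, its area is

$$\int\xi_2\,d\xi_1=-\frac14\int k(\tau,0)h_v(\tau,0)\,d\tau=\frac14\int h(\tau,0)^2d\tau=\frac14.$$

The map $a\mapsto\xi$ is injective on the open square, by strict concavity. Its image lies in this region and has area $1/4$ by (19), so it fills the region up to a null set. Adding the four quadrants, we see that $a(\xi)$ carries Lebesgue measure on $\{\psi>0\}$ to the uniform law. Moreover $\psi^+$ is integrable, since $v\le-\frac12\log(a_1a_2)$. Thus $r$ has all the properties established in Step 1 of the proof of Theorem 1, and (12) identifies $\{\psi>0\}$ with $B$.

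In the first quadrant, the complement $\{\psi\le0\}$ is convex and symmetric about the diagonal. Its nearest point to the origin is therefore $\xi(0,0)=\frac12k(0,0)\,(1,1)=(1/\pi,1/\pi)$. This gives $\rho=\sqrt2/\pi$. ∎
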